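# Multicalibration from Loss Saturation through a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ding, Ngo and Wu (2025) post-process a predictor by minimizing squared loss over ensembles of depth-two trees. Suppose that a second pass would lower the loss by at most $\epsilon_{loss}$, and that rounding the output changes the loss by $\epsilon_{round}$. Their main theorem bounds the multicalibration error of the rounded predictor by $\sqrt{\epsilon_{loss}+\epsilon_{round}}$. Its proof sets up a further optimization problem for the rounded predictor and analyzes that problem in three lemmas.

We give a short, self-contained proof of the same bound. The closed linear span of the trees contains both the predictor and its rounded version. Project the label onto this span. The multicalibration error is at most the distance from the rounded predictor to the projection, and Pythagoras' theorem bounds that distance by $\sqrt{\epsilon_{loss}+\epsilon_{round}}$.

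## 1 Introduction

A predicted probability that informs a lending or medical decision should mean the same thing in every group to which it is applied. *Multicalibration* (Hébert-Johnson et al., 2018) makes this precise. A predictor $f$ with finitely many values should satisfy

$$\mathbb E\big[(f(x)-y)\,g(x)\,\mathbb I\{f(x)=v\}\big]\approx 0$$

for every value $v$ and every group indicator $g$ in a given family.

Jin et al. (2025) obtain this property from ordinary regression. They add to a base predictor the best ensemble of trees that split once on its output and once on a group, and they round only for evaluation. Their guarantee holds under *loss saturation*, meaning that repeating the regression would gain little. This note gives a simpler proof of that guarantee, which is Theorem 4.6 in the arXiv version of their paper.

**Our results and contributions.**

- We prove the theorem, with the same constant, from one orthogonal projection and one short lemma. The proof needs no optimization problem for the rounded predictor, no comparison between two optima, and no loss-reducing patch.
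- The proof explains the form of the bound. For the least admissible $\epsilon_{loss}$, the sum $\epsilon_{loss}+\epsilon_{round}$ is exactly the squared distance from the rounded predictor to the result of the second pass.
- The proof needs fewer hypotheses. The original argument assumes that the rounding map is right-continuous, and ours does not. We also allow predictions outside $[0,1]$ and do not require an optimal ensemble to exist.

## 2 Related works

**Multicalibration.** The notion is due to Hébert-Johnson et al. (2018). We use the $\ell_1$ error, as Jin et al. (2025) do. Gopalan et al. (2023) study the *swap* variant, in which the group being tested may depend on the predicted value.

**Algorithms for multicalibration.** Tax et al. (2025) run gradient boosting repeatedly, with the previous prediction as a feature. They and Haimovich et al. (2026) use first-order optimality to bound an empirical multicalibration error by the distance between successive predictors. This is the closest earlier argument to ours, and the last step of our proof uses the same idea. Ye and Li (2026) describe the limit of multicalibration boosting as a projection onto the closed span of its updates. Our addition is to place the *rounded* predictor in that span and apply Pythagoras' theorem to it.

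**Multicalibration and loss minimization.** The usual link between the two is a patching argument: a miscalibrated predictor admits an explicit correction that lowers its loss (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023; Błasiok et al., 2023). Jin et al. follow this route, and theirs is the only earlier proof of their theorem that we know. Globus-Harris and Livni Navon (2026) use patching to analyze a related algorithm, and account for a final rounding by an additive term in the bin width. A Pythagorean bound also appears in Gopalan et al. (2021), where it leads in the opposite direction, from multicalibration to small loss.

## 3 Preliminaries

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathcal X\times[0,1]$. We work in $L^2(\mathcal D)$, with $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|^2=\mathbb E[a^2]$, and we regard the label $y$ as an element of this space.

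A *predictor* is a measurable function $f:\mathcal X\to\mathbb R$ with $\|f\|<\infty$. Its range is $\mathcal R(f)$. The groups form a finite nonempty family $\mathcal G$ of measurable indicators $g:\mathcal X\to\{0,1\}$.

**Definition 3.1 (Squared loss).** The loss of $f$ is $\ell(f)=\|f-y\|^2$.

**Definition 3.2 (Multicalibration error).** For a predictor $f$ with finite range, set

$$\operatorname{MC}(f)=\max_{g\in\mathcal G}\sum_{v\in\mathcal R(f)}\big|\langle f-y,\;g\,\mathbb I\{f=v\}\rangle\big|.$$

Each summand equals $\Pr[f=v,\,g=1]\cdot\big|\mathbb E[f-y\mid f=v,\,g=1]\big|$, with null events contributing zero. This is therefore the error used by Jin et al.

We use the textbook projection theorem: for every closed linear subspace $H\subseteq L^2(\mathcal D)$, there is a $q\in H$ such that $y-q$ is orthogonal to $H$.

## 4 A Projection Proof of Multicalibration

A *tree* for a predictor $f$ is a function

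$$\mathbb I\{f\ge u\}\big(c_1g+c_2(1-g)\big)+\mathbb I\{f<u\}\big(c_3g+c_4(1-g)\big),$$

where $u\in\mathcal R(f)\cup\{0\}$, $g\in\mathcal G$ and $c_1,\dots,c_4\in\mathbb R$. An *ensemble* for $f$ is a finite sum of such trees. A multiple of a tree is a tree, so repeated summands can be merged and the ensembles form a linear space. Let $H_f$ be the closure of this space in $L^2(\mathcal D)$.

Given a base predictor $f_0$, the algorithm of Jin et al. returns $f^{cal}=p_{\mathcal G}(f_0)=f_0+h$, where the ensemble $h$ for $f_0$ minimizes $\ell(f_0+h)$.

**Definition 4.1 (Discretization).** A *discretization* of $f$ is a function $\tilde f:\mathcal X\to\mathbb R$ with finite range such that $f(x)\ge f(x')$ implies $\tilde f(x)\ge\tilde f(x')$. Its *discretization error* is $\epsilon_{round}=\ell(\tilde f)-\ell(f)$, which may be negative.

We need only one fact about trees.

**Lemma 4.2.** *Let $\tilde f$ be a discretization of a predictor $f$. Then $H_f$ contains $f$, $\tilde f$, and $g\,\mathbb I\{\tilde f=v\}$ for all $g\in\mathcal G$ and $v\in\mathcal R(\tilde f)$.*

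The reason is that level sets are differences of threshold sets, and $f$ is a limit of its own discretizations. Appendix A gives the details.

**Assumption 4.3 (Loss saturation).** Every ensemble $h$ for $f$ satisfies $\ell(f)\le\ell(f+h)+\epsilon_{loss}$.

When an optimal ensemble exists, this is precisely the condition $\ell(f)\le\ell(p_{\mathcal G}(f))+\epsilon_{loss}$ of Jin et al. Their theorem is the case $f=f^{cal}$ of the following statement.

**Theorem 4.4 (Saturation implies multicalibration).** *Let $f$ be a predictor satisfying Assumption 4.3, and let $\tilde f$ be a discretization of $f$ with discretization error $\epsilon_{round}$. Then*

$$\operatorname{MC}(\tilde f)\le\sqrt{\epsilon_{loss}+\epsilon_{round}}.$$

*Proof.* Let $q$ be the orthogonal projection of $y$ onto $H_f$. We use the three parts of Lemma 4.2 in turn.

Since $f\in H_f$, the difference $q-f$ is an $L^2$ limit of ensembles. Saturation therefore gives $\ell(f)\le\ell(q)+\epsilon_{loss}$.

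Since $\tilde f\in H_f$, the vectors $\tilde f-q$ and $q-y$ are orthogonal. By Pythagoras' theorem,

$$\|\tilde f-q\|^2=\ell(\tilde f)-\ell(q)=\epsilon_{round}+\ell(f)-\ell(q)\le\epsilon_{round}+\epsilon_{loss}.\tag{1}$$

Since $g\,\mathbb I\{\tilde f=v\}\in H_f$, its inner products with $y$ and with $q$ agree. Hence, for every $g\in\mathcal G$,

$$\sum_v\big|\langle\tilde f-y,\;g\,\mathbb I\{\tilde f=v\}\rangle\big|=\sum_v\big|\langle\tilde f-q,\;g\,\mathbb I\{\tilde f=v\}\rangle\big|\le\mathbb E|\tilde f-q|\le\|\tilde f-q\|.\tag{2}$$

Combining (1) and (2) proves the theorem. $\square$

**Remark 4.5 (What else the proof gives).** The least admissible $\epsilon_{loss}$ is $\ell(f)-\ell(q)$, and for this value (1) is an equality. If $p_{\mathcal G}(f)$ exists, it equals $q$ almost surely, because both minimize $\ell$ over $H_f$.

The summand for $v$ in (2) is at most $\mathbb E\big[|\tilde f-q|\,\mathbb I\{\tilde f=v\}\big]$, whichever group is used. So the same bound holds for the swap error, in which the maximum of Definition 3.2 is taken inside the sum.

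**Remark 4.6 (Comparison with earlier arguments).** Jin et al. argue through $p_{\mathcal G}(\tilde f)$, the result of rerunning their algorithm on the rounded predictor. This takes three steps:

- Their Lemma 4.3 characterizes the feasible set of the new problem.
- Their Lemma 4.4 builds a patch in that set and computes its gain.
- Their Lemma 4.2 transfers the gain back to $f$, by constructing an ensemble on a grid refined at the breakpoints of $\tilde f$.

The proof above never introduces this problem. It keeps two elementary ideas from their Lemmas 4.2 and 4.3: differencing thresholds, and approximating $f$ by a staircase. Here the staircase is just another discretization of $f$, so it needs no alignment with $\tilde f$ and no computation of leaf values.

The successive-predictor argument of Tax et al. (2025) and Haimovich et al. (2026) works with $\|f-q\|$. Followed by a triangle inequality for the rounding, it would give $\sqrt{\epsilon_{loss}}+\|\tilde f-f\|$ in our setting. That estimate charges for rounding even when rounding lowers the loss. Equation (1) keeps the sign of $\epsilon_{round}$, as the full theorem requires.

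## 5 Conclusion

The theorem of Jin et al. follows from the fact that a predictor, its discretizations and the associated calibration tests all lie in the closed span of its trees. Within that span, excess loss is squared distance to the projected label, and this distance bounds the multicalibration error.

Like the original theorem, the result concerns the population loss and is conditional on saturation. Jin et al. give an example in which a second pass gains substantially, and we do not address when one pass suffices.

## A Omitted Proof in Section 4

*Proof of Lemma 4.2.* Let $b$ be a group indicator or the constant $1$. For $u\in\mathcal R(f)$, the function $b\,\mathbb I\{f\ge u\}$ is a tree, with leaf values $(1,0,0,0)$ or $(1,1,0,0)$ respectively.

Fix $v\in\mathcal R(\tilde f)$. In the set $\{f(x):\tilde f(x)\ge v\}$, choose a nonincreasing sequence $u_n$ tending to the infimum, and take it constant if the infimum is attained. By Definition 4.1, the sets $\{f\ge u_n\}$ increase to $\{\tilde f\ge v\}$. Dominated convergence gives $b\,\mathbb I\{\tilde f\ge v\}\in H_f$. Taking differences over consecutive values of $\tilde f$ gives $b\,\mathbb I\{\tilde f=v\}\in H_f$. With $b=1$, it follows that $\tilde f=\sum_v v\,\mathbb I\{\tilde f=v\}\in H_f$.

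Thus $H_f$ contains every discretization of $f$. One of these is $f_n$, defined as $\lfloor nf\rfloor/n$ clipped to $[-n,n]$. Since $|f_n-f|\le 1/n+|f|\,\mathbb I\{|f|>n\}$, we have $f_n\to f$ in $L^2(\mathcal D)$, and so $f\in H_f$. $\square$
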